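# Softmax Weights: A Short Proof of Universality for Shallow Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the universal approximation theorem of He, Liu and Xu for shallow neural operators $\mathcal O(u)=\sum_i\mathcal A_i\sigma(\mathcal W_iu+\mathcal B_i)$ between Sobolev spaces. The activation $\sigma$ is an arbitrary continuous non-polynomial function. The proof averages finitely many values of the target operator with normalized Gaussian weights. On a Hilbert space these weights are a softmax of affine functionals, so a geometric series expands them in exponentials, which the activation approximates by a classical calculus argument. No projection onto a finite-dimensional space is needed. The proof uses neither the Weierstrass theorem, nor the Stone–Weierstrass theorem, nor any earlier universal approximation theorem.

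## 1 Introduction

Many problems governed by partial differential equations ask for a map between function spaces, such as the map from a coefficient to a solution. Neural operators are designed to learn such maps, and a basic question about any architecture is whether it can approximate every continuous one. For the framework behind MgNO, in which neurons are functions and weights are bounded linear operators, He, Liu and Xu (2024, Theorem 3.1) showed that one hidden layer suffices.

The usual proofs of such results have two stages. A partition of unity first reduces the operator to finitely many scalar functionals. A general density theorem then approximates these functionals, using only their continuity. But the partition of unity is ours to choose, and a good choice makes the density theorem unnecessary.

This note contributes the following.

- We use a partition of unity whose members are explicit, uniformly convergent series of exponentials of affine functionals. One geometric series thereby replaces the Stone–Weierstrass theorem.
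- We obtain the theorem at full strength, with no smoothness or growth condition on $\sigma$. The complete proof takes about a page and needs only compactness and one-variable calculus.

## 2 Background and related work

**Neural operators.** Operator approximation by shallow networks goes back to Chen and Chen (1995). He, Liu and Xu (2024) reduce the target to finitely many functionals, truncate an orthogonal expansion of the input, and apply the multivariate theorem of Leshno et al. (1993). They then realize scalar neurons as constant functions, a device we borrow in Step 4. Krylov and Penkin (2026) combine projection, partitions of unity and Stone–Weierstrass to prove a related result in which the scalar nonlinearities may be chosen freely. Zappala (2026) treats topological vector spaces using nonlinear finite-dimensional reductions and the Euclidean universal approximation theorem.

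**Ridge functions.** Density of polynomials and of ridge functions in infinite dimensions was studied by Prenter (1970) and Sun and Cheney (1992), respectively. The closest proof to ours is that of Ismailov (2024), for scalar outputs. It applies Stone–Weierstrass to the span of exponentials of linear functionals, and then approximates each exponential by a univariate network. Outputs in locally convex spaces are treated by Saini (2026), which we know only through later accounts such as Zappala (2026). Extracting monomials from $\sigma$ by smoothing and differentiating is the argument of Leshno et al. (1993); see also Pinkus (1999). Our Step 1 reproduces it and is not new.

**Normalized Gaussian weights.** Normalized kernel averages are due to Nadaraya (1964) and Watson (1964). That normalized Gaussians of equal covariance form a softmax of affine functions is familiar from classification (Bishop, 2006, §4.2). Partitions of unity built inside an approximating algebra also occur in proofs of Stone–Weierstrass theorems (Prolla, 1994), and inversion by a geometric series is classical. Our contribution is to combine these facts so that no density theorem is needed. We are not aware of an earlier proof along this route.

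## 3 Shallow neural operators from $\mathcal X$ to $\mathcal Y$

Let $\Omega\subset\mathbb R^d$ be a bounded domain, and consider the real Hilbert spaces $\mathcal X=H^s(\Omega)$ and $\mathcal Y=H^{s'}(\Omega)$. Write $\mathcal L(\mathcal X,\mathcal Y)$ for the bounded linear operators from $\mathcal X$ to $\mathcal Y$. The class $\Xi_n$ consists of the maps

$$
\mathcal O(u)=\sum_{i=1}^n\mathcal A_i\,\sigma(\mathcal W_iu+\mathcal B_i),
\qquad
\mathcal W_i\in\mathcal L(\mathcal X,\mathcal Y),\quad \mathcal B_i\in\mathcal Y,\quad \mathcal A_i\in\mathcal L(\mathcal Y,\mathcal Y),
\tag{1}
$$

where $\sigma$ acts pointwise. Formula (1) presupposes that $\sigma(\mathcal W_iu+\mathcal B_i)\in\mathcal Y$. This holds in our construction however rough $\sigma$ is, because every $\mathcal W_iu+\mathcal B_i$ will be constant on $\Omega$.

**Theorem 3.1** (He, Liu and Xu). *Suppose that $s,s'\ge1$ and that $\sigma\in C(\mathbb R)$ is not a polynomial. Given a continuous operator $\mathcal O^*:\mathcal X\to\mathcal Y$, a compact set $\mathcal C\subset\mathcal X$ and $\epsilon>0$, there exist $n$ and $\mathcal O\in\Xi_n$ with*

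$$
\sup_{u\in\mathcal C}\|\mathcal O^*(u)-\mathcal O(u)\|_{\mathcal Y}\le\epsilon .
$$

**Sketch of the proof:** Scalar networks approximate $e^a$ for every continuous affine functional $a$. By a geometric series, they also approximate softmax weights $p_j=e^{a_j}/\sum_ie^{a_i}$. For a fine net $u_1,\dots,u_m$ of $\mathcal C$, suitable $a_j$ concentrate these weights on the net points near $u$. Hence $\sum_jp_j(u)\mathcal O^*(u_j)$ is close to $\mathcal O^*(u)$. Appendix A gives the complete argument.

## 4 Choice of the weights and comparison

**Motivation.** A Gaussian centered at $u_j$ is localized, but its exponent contains $\|u\|_{\mathcal X}^2$, which is not affine. This term is the same for every center, so normalization removes it:

$$
\frac{e^{-\lambda\|u-u_j\|_{\mathcal X}^2}}{\sum_i e^{-\lambda\|u-u_i\|_{\mathcal X}^2}}
=\frac{e^{a_j(u)}}{\sum_i e^{a_i(u)}},
\qquad a_j(u)=\lambda\big(2(u,u_j)_{\mathcal X}-\|u_j\|_{\mathcal X}^2\big).
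$$

The left side shows that the weights localize. The right side shows that they are built from exponentials of affine functionals and a single reciprocal.

**Baselines.** We compare with the original proof and with the shortest route we know from the literature, namely a partition of unity followed by Ismailov's scalar theorem. Quoting that theorem makes the deduction brief but leaves the main work in the citation. Table 1 therefore includes the ingredients of the quoted network theorems.

*Table 1: Ingredients of complete proofs of Theorem 3.1.*

| Proof | Reduction to scalar functionals | Smoothing and differentiating $\sigma$ | Input projection | Density theorems used |
|---|---|---|---|---|
| He–Liu–Xu, with Leshno et al. | Yes | Yes | Yes | Weierstrass; density of ridge functions on $\mathbb R^k$ |
| Partition of unity, with Ismailov | Yes | Yes | No | Weierstrass; Stone–Weierstrass |
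| This note | Yes | Yes | No | None |

The main saving over the second route is the whole of the Stone–Weierstrass theorem. Even its elementary proofs, such as that of Brosowski and Deutsch (1981), need their own construction of approximate cutoff functions and their own covering arguments. Here it is replaced by the identity (2) and one tail term in the estimate (3).

## Conclusion

Universality of shallow neural operators follows from one explicit weighted average, the exponential series and the geometric series. Like the original theorem, the result is qualitative. It gives no rate in $n$, and it concerns general bounded linear weights rather than their multigrid parameterization. Rates for that parameterization would require further ideas.

## References

- C. M. Bishop. *Pattern Recognition and Machine Learning*. Springer, 2006.
- B. Brosowski and F. Deutsch. An elementary proof of the Stone–Weierstrass theorem. *Proc. Amer. Math. Soc.* 81:89–92, 1981.
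- T. Chen and H. Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. *IEEE Trans. Neural Networks* 6:911–917, 1995.
- J. He, X. Liu and J. Xu. MgNO: Efficient parameterization of linear operators via multigrid. *ICLR*, 2024. arXiv:2310.19809.
- V. Ismailov. Universal approximation theorem for neural networks with inputs from a topological vector space. arXiv:2409.12913, 2024.
- A. Krylov and M. Penkin. Universal approximation of continuous functionals on compact subsets via linear measurements and scalar nonlinearities. arXiv:2602.03290, 2026.
- M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6:861–867, 1993.
- E. A. Nadaraya. On estimating regression. *Theory Probab. Appl.* 9:141–142, 1964.
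- A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8:143–195, 1999.
- P. M. Prenter. A Weierstrass theorem for real, separable Hilbert spaces. *J. Approx. Theory* 3:341–351, 1970.
- J. B. Prolla. On the Weierstrass–Stone theorem. *J. Approx. Theory* 78:299–313, 1994.
- S. Saini. A universal approximation theorem for neural networks with outputs in locally convex spaces. arXiv:2603.07242, 2026.
- X. Sun and E. W. Cheney. The fundamentality of sets of ridge functions. *Aequationes Math.* 44:226–235, 1992.
- G. S. Watson. Smooth regression analysis. *Sankhyā Ser. A* 26:359–372, 1964.
- E. Zappala. Universal approximation of continuous maps between topological vector spaces. arXiv:2609.07942, 2026.

## A Proof of Theorem 3.1

Assume $\mathcal C\neq\emptyset$. Call $a:\mathcal X\to\mathbb R$ *affine* if $a(u)=(u,w)_{\mathcal X}+b$ for some $w\in\mathcal X$ and $b\in\mathbb R$. In the space $C(\mathcal C)$ with the supremum norm, let

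$$
\mathcal V=\overline{\operatorname{span}}\,\{\sigma\circ a:\ a\text{ affine}\}.
$$

**1. Exponentials belong to $\mathcal V$.** Fix an affine $a$ and an integer $k\ge0$. The activation $\sigma$ is a pointwise limit of smooth functions $g=\sigma*\rho$ with $\rho\in C_c^\infty(\mathbb R)$. If all such $g$ had $g^{(k)}\equiv0$, they would be polynomials of degree less than $k$ (zero if $k=0$). By Lagrange interpolation at $k$ fixed nodes, so would $\sigma$. Hence we can choose $\rho$ and $b\in\mathbb R$ with $g^{(k)}(b)\neq0$.

For every $t\in\mathbb R$,

$$
g(b+ta)=\int_{\mathbb R}\sigma(b+ta-\tau)\,\rho(\tau)\,d\tau\in\mathcal V .
$$

Indeed, the Riemann sums lie in $\mathcal V$. They converge uniformly on $\mathcal C$, because $a$ is bounded there and $\sigma$ is uniformly continuous on bounded intervals.

Now differentiate $k$ times in $t$. At each stage the difference quotients lie in $\mathcal V$ and converge uniformly on $\mathcal C$, by Taylor's formula and the boundedness of $a$. Thus $a^kg^{(k)}(b+ta)\in\mathcal V$, and setting $t=0$ gives $a^k\in\mathcal V$. Since $k$ was arbitrary, the uniformly convergent series $e^a=\sum_ka^k/k!$ shows that $e^a\in\mathcal V$.

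**2. Softmax weights belong to $\mathcal V$.** Let $a_1,\dots,a_m$ be affine, and put $S=\sum_ie^{a_i}$ and $M=\max_{\mathcal C}S$. On $\mathcal C$ we have $0\le1-S/M\le1-(\min_{\mathcal C}S)/M<1$. Therefore

$$
p_j:=\frac{e^{a_j}}{S}=\frac1M\sum_{r=0}^\infty e^{a_j}\Big(1-\frac SM\Big)^r
\tag{2}
$$

uniformly on $\mathcal C$. Since $e^ae^{a'}=e^{a+a'}$, each term is a finite linear combination of exponentials of affine functionals. Step 1 gives $p_j\in\mathcal V$.

**3. A softmax average approximates $\mathcal O^*$.** By uniform continuity, choose $\delta>0$ such that $\|\mathcal O^*(u)-\mathcal O^*(v)\|_{\mathcal Y}\le\epsilon/3$ whenever $u,v\in\mathcal C$ and $\|u-v\|_{\mathcal X}\le2\delta$. Choose $u_1,\dots,u_m\in\mathcal C$ whose $\delta$-balls cover $\mathcal C$. For $\lambda>0$, let $p_j$ be the weights (2) of the affine functionals

$$
a_j(u)=\lambda\big(2(u,u_j)_{\mathcal X}-\|u_j\|_{\mathcal X}^2\big)
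=\lambda\big(\|u\|_{\mathcal X}^2-\|u-u_j\|_{\mathcal X}^2\big).
$$

Given $u\in\mathcal C$, pick $i$ with $\|u-u_i\|_{\mathcal X}\le\delta$. Every $j$ with $\|u-u_j\|_{\mathcal X}>2\delta$ then satisfies

$$
p_j(u)\le e^{a_j(u)-a_i(u)}\le e^{-3\lambda\delta^2}.
$$

Let $D$ be the diameter of the compact set $\mathcal O^*(\mathcal C)$. The weights are positive and sum to one, so

$$
\Big\|\mathcal O^*(u)-\sum_jp_j(u)\,\mathcal O^*(u_j)\Big\|_{\mathcal Y}
\le\sum_jp_j(u)\,\|\mathcal O^*(u)-\mathcal O^*(u_j)\|_{\mathcal Y}
\le\frac\epsilon3+mDe^{-3\lambda\delta^2}.
\tag{3}
$$

Fix $\lambda$ so large that the right side, which does not depend on $u$, is at most $2\epsilon/3$.

**4. Passing to a network in $\Xi_n$.** By Step 2, there are $q_j\in\operatorname{span}\{\sigma\circ a: a\text{ affine}\}$ with

$$
\sum_j\|p_j-q_j\|_{C(\mathcal C)}\,\|\mathcal O^*(u_j)\|_{\mathcal Y}\le\frac\epsilon3 .
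$$

By (3), the operator $\mathcal O(u)=\sum_jq_j(u)\,\mathcal O^*(u_j)$ is within $\epsilon$ of $\mathcal O^*$ on $\mathcal C$. Expanding the $q_j$ gives

$$
\mathcal O(u)=\sum_{i=1}^n\sigma\big((u,w_i)_{\mathcal X}+b_i\big)\,y_i,
\qquad w_i\in\mathcal X,\quad b_i\in\mathbb R,\quad y_i\in\mathcal Y .
$$

Since $\Omega$ is bounded, the constant function $\mathbf 1$ is a nonzero element of $\mathcal Y$. Set

$$
\mathcal W_iu=(u,w_i)_{\mathcal X}\,\mathbf 1,\qquad
\mathcal B_i=b_i\mathbf 1,\qquad
\mathcal A_iv=\frac{(v,\mathbf 1)_{\mathcal Y}}{\|\mathbf 1\|_{\mathcal Y}^2}\,y_i .
$$

The maps $\mathcal W_i$ and $\mathcal A_i$ are bounded and linear, and $\sigma(\mathcal W_iu+\mathcal B_i)=\sigma\big((u,w_i)_{\mathcal X}+b_i\big)\mathbf 1\in\mathcal Y$. Hence $\mathcal O$ has the form (1), so $\mathcal O\in\Xi_n$. $\blacksquare$
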